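\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\lmax}{\lambda_{\max}}\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\ki}{\kappa_\infty}

\begin{document}
\title{The Inner-Product Precision Threshold of the Conjugate Gradient
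Method for Massive MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inner-product errors do not enter the known bound on the residual gap of
conjugate gradient (CG) detection, which suggests that they cannot limit
its accuracy. We determine how precise the inner products must be, for the
standard CG recurrence with all other operations exact. Let $\kappa\ge4$
bound the condition number, and let $\varepsilon\le1/2$ be the target for
the relative squared energy-norm error. We prove that the largest normwise
inner-product error that is safe for all systems is
$\Theta(1/(\kappa^{3/4}\ln(1/\varepsilon)))$. Below a constant multiple of
this level, $\mathcal O(\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice.
The converse holds on large i.i.d.\ Rayleigh channels when the products in
one inner product are rounded toward $-\infty$. The error then reaches a
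floor and grows again, although the residual gap is zero. Further, unbiased
errors lower the exponent from $3/4$ to $1/2$ for any fixed success
probability in $(1/2,1)$. Finally, a restart rule removes the floor when
the normwise error is at most $1/(100\sqrt\kappa)$.
\end{abstract}

\begin{IEEEkeywords}
Conjugate gradient, error floor, finite-precision arithmetic, inner
products, massive MIMO detection
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} detection in massive multiple-input
multiple-output (MIMO) systems requires the solution of a positive definite
system for every received vector. The conjugate gradient (CG) method
\cite{HS} does this without a matrix inverse \cite{Yin}. Each iteration
uses one matrix-vector product and two inner products, and a receiver
designer must choose a precision for each.

Most rounding error analyses use one unit roundoff $u$ for both kinds of
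operation. Greenbaum \cite{Gr89} interpreted finite-precision CG as exact
CG on a larger matrix, and the authors in \cite{MMS} derived polynomial
approximation bounds for the finite-precision Lanczos method. Forward and
backward error bounds for preconditioned CG were obtained in \cite{BCM}.
Precision bounds and explicit failure examples were given in \cite{Sinha}.
The convergence guarantees in this line of work need $u\kappa$ to be small,
where $\kappa$ is the condition number. For instance, \cite{BCM} assumes
$\mathcal O(N^{3/2}u)\kappa\le1/2$ in dimension $N$.

Other works separate the operations. Inexact matrix-vector products in CG
were studied in \cite{GrCG}. Inexact inner products were analyzed in
\cite{GrGM} for GMRES, which orthogonalizes against all previous vectors.
For massive MIMO detection, Fang \emph{et al.} \cite{Fang} gave the inner
products of CG their own precision. Extending \cite{Gr97}, they bounded the
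gap between the true and the recursively updated residuals and found that
this precision is absent from the bound. They concluded that it has no
effect on attainable accuracy.

However, a small residual gap gives an accurate solution only if the
updated residual becomes small, and that depends on the inner products. We
know of no earlier sharp precision requirement for the inner products of
CG. The recent survey \cite[Sec.~6.3.3]{Survey} regards it as a major
challenge to identify the operations to which CG convergence is sensitive.

In this paper, we find this requirement. Throughout, all operations other
than inner products are exact. The main contributions are the following.
\begin{itemize}
\item \textbf{A sharp precision law.} For $\kappa\ge4$ and
$\varepsilon\le1/2$, the largest normwise inner-product error under which
CG always reduces the squared energy-norm error by the factor $\varepsilon$
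has order $1/(\kappa^{3/4}\ln(1/\varepsilon))$. The upper and lower bounds
differ by an absolute constant. Under the sufficient condition, CG keeps
its $\sqrt\kappa$ rate.
\item \textbf{An error floor on typical channels.} The converse uses large
i.i.d.\ Rayleigh channels and an actual rounding mode, namely rounding of
products toward $-\infty$. For linear minimum mean squared error (LMMSE)
detection, it gives a floor at high signal-to-noise ratio (SNR) that no
stopping rule avoids.
\item \textbf{Ways to use fewer bits.} The exponent of $\kappa$ becomes
$1/2$ if the errors are unbiased or are small relative to the exact value,
and $1/4$ if both hold. These exponents are sharp, with a probabilistic
guarantee in the unbiased cases. For normwise errors up to
$1/(100\sqrt\kappa)$, we also give a restarted detector without a floor.
\end{itemize}

\textit{Organization:} Section~\ref{sec:model} specifies the system and the
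arithmetic. Section~\ref{sec:law} establishes the precision law, and
Section~\ref{sec:less} shows how to relax it. Section~\ref{sec:disc}
discusses the scope of the results, and Section~\ref{sec:con} concludes.

\textit{Notation:} We write $\ip{\bv}{\bw}=\Re\{\bv^{\mathsf H}\bw\}$,
which is a sum of $2N$ real products for $\bv,\bw\in\mathbb C^N$. The
Euclidean norm is $\|\cdot\|$. The letters $c,C,C'$ denote positive
absolute constants that may change between occurrences.

\section{System Model}\label{sec:model}
A base station with $M$ antennas receives $\by=\bH\bx+\mathbf n$. Here
$\bH\in\mathbb C^{M\times N}$, $\bx\sim\mathcal{CN}(0,\bI_N)$ and
$\mathbf n\sim\mathcal{CN}(0,\sigma^2\bI_M)$ are independent. The LMMSE
estimate is
\begin{equation}
\hat\bx=\bA^{-1}\bb,\quad \bA=\bH^{\mathsf H}\bH+\sigma^2\bI_N,\quad
\bb=\bH^{\mathsf H}\by .
\end{equation}
Let $\lmin,\lmax$ be the extreme eigenvalues of $\bA$, and let
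$\kappa=\lmax/\lmin$. Our convergence theorems hold for every Hermitian
positive definite $\bA$ and every $\bb\ne\mathbf0$, so they cover arbitrary
channel correlation.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{CG Detection with Finite-Precision Inner Products}\label{alg}
$\bx_0=\mathbf0$, $\br_0=\bp_0=\bb$, $\varrho_0=\fl\ip{\br_0}{\br_0}$\;
\For{$k=0,1,\dots$}{
$\varphi_k=\fl\ip{\bp_k}{\bA\bp_k}$, $\alpha_k=\varrho_k/\varphi_k$\;
$\bx_{k+1}=\bx_k+\alpha_k\bp_k$\;
$\br_{k+1}=\br_k-\alpha_k\bA\bp_k$\;
$\varrho_{k+1}=\fl\ip{\br_{k+1}}{\br_{k+1}}$\;
$\bp_{k+1}=\br_{k+1}+(\varrho_{k+1}/\varrho_k)\bp_k$\;
}
\end{algorithm}

\textit{Algorithm}~\ref{alg} is the recurrence of
\cite[Algorithm~2]{Fang}, with real scalars and with errors only in the
operations marked $\fl$. It halts if $\varrho_k\le0$ or $\varphi_k\le0$,
which we call a breakdown unless $\br_k=\mathbf0$. Since
$\br_k=\bb-\bA\bx_k$, the residual gap is zero. We measure the error by
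\begin{equation}
f_k=\ip{\hat\bx-\bx_k}{\bA(\hat\bx-\bx_k)}=\ip{\br_k}{\bA^{-1}\br_k}.
\end{equation}

\begin{definition}[\textit{Inner-Product Accuracy}]
The inner products have \emph{normwise accuracy} $\eta$ if every evaluation
satisfies
\begin{equation}
|\fl\ip{\bv}{\bw}-\ip{\bv}{\bw}|\le\eta\|\bv\|\|\bw\|.
\end{equation}
They have \emph{relative accuracy} $\eta$ if the right side can be replaced
by $\eta|\ip{\bv}{\bw}|$. They are \emph{unbiased} if each error has mean
zero given the preceding computation.
\end{definition}

With unit roundoff $u$, the normwise accuracy is, to first order,
$\mathcal O(Nu)$ for sequential summation, $\mathcal O(u\log 2N)$ for an
adder tree, and $u$ for rounded products with an exact accumulator
\cite{Higham}. Relative accuracy $u$ holds if only the final sum is
rounded. Stochastic rounding gives unbiased inner products \cite{CHM}.

\section{CG Detection with Finite-Precision Inner Products}\label{sec:law}
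In this section, we first derive exact identities for the perturbed
recurrence. Then, we use them to obtain a sufficient precision and a
matching necessary one.

\subsection{Propagation of Inner-Product Errors}
Put $\bq_k=\bp_k/\varrho_k$, $\bq_{-1}=\mathbf0$, $h_k=\alpha_k\varrho_k$
and $S_k=\|\bq_k\|^2$. Iteration $k$ consists of two half-steps, numbered
$2k$ and $2k+1$:
\begin{equation}\label{eq:half}
\bq_k=\bq_{k-1}+\br_k/\varrho_k,\qquad \br_{k+1}=\br_k-h_k\bA\bq_k .
\end{equation}
State $2k$ is the pair $(\bq_{k-1},\br_k)$, and state $2k+1$ is
$(\bq_k,\br_k)$. The errors enter only through the ratios
\begin{equation}
\theta_k=\frac{\|\br_k\|^2}{\varrho_k},\quad
\nu_k=\frac{\ip{\bp_k}{\bA\bp_k}}{\varphi_k}=h_k\ip{\bq_k}{\bA\bq_k}.
\end{equation}
Let $\delta_{2k}=\theta_k-1$, $\delta_{2k+1}=1-\nu_k$ and
$V_n=\sum_{j<n}|\delta_j|$. If state $j$ is $(\bq,\br)$, define
$\tau_j=2\ip{\bq}{\br}+(-1)^j$ and
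\begin{align*}
\Gamma_j&=\ip{\bq}{\bA\br}/\lmax,& Q_j&=\ip{\bq}{\bA\bq}\|\br\|^2/\lmax,\\
G_j&=\lmin\ip{\bq}{\bA^{-1}\br},& P_j&=\lmin\|\bq\|^2\ip{\br}{\bA^{-1}\br}.
\end{align*}
The Cauchy--Schwarz inequality gives $\Gamma_j^2\le Q_j$ and
$G_j^2\le P_j$. Finally, let $\bar\tau_j=(\tau_j+\tau_{j+1})/2$.

\begin{lemma}[\textit{Error Identities}]\label{lem:id}
For arbitrary errors and every state $n$ that is reached,
\begin{align}
(\tau_n-1)/2&=\textstyle\sum_{j<n}\delta_j=:D^{(1)}_n,\label{eq:D1}\\
Q_n+(-1)^n\Gamma_n&=\textstyle\sum_{j<n}\delta_j(\Gamma_j+\Gamma_{j+1})
=:D^{(2)}_n,\label{eq:D2}\\
\tau_nG_n-P_n&=\textstyle\sum_{j<n}\delta_j(G_j+G_{j+1})
=:D^{(3)}_n.\label{eq:D3}
\end{align}
Moreover,
\begin{gather}
S_k-S_{k-1}=\bar\tau_{2k}/\varrho_k,\qquad
f_k-f_{k+1}=\bar\tau_{2k+1}h_k,\label{eq:Sf}\\
\alpha_k=\theta_k\nu_k/(\lmax Q_{2k+1}),\label{eq:alpha}\\
Q_n\le(1+2V_n)^2,\qquad P_n\le(1+4V_n)^2.\label{eq:QP}
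\end{gather}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:id}.\end{IEEEproof}

Identity \eqref{eq:D1} is a form of the recursion used by Al-Baali
\cite{AlB} for the Fletcher--Reeves method. Without errors,
\eqref{eq:D2}--\eqref{eq:Sf} reduce to classical relations \cite{HS}. Local
orthogonality was used for finite-precision error estimation in \cite{ST},
and a potential-function proof of the $\sqrt\kappa$ rate of exact CG
appears in \cite{KV}.

Call state $n$ \emph{regular} if $|D^{(1)}_j|\le1/8$, $|D^{(2)}_j|\le1$ and
$|D^{(3)}_j|\le1$ for all $j\le n$. The cancellation in $\varphi_k$ is
measured by
\begin{equation}
\psi_k=\frac{\|\bp_k\|\|\bA\bp_k\|}{\ip{\bp_k}{\bA\bp_k}}\in[1,\sqrt\kappa].
\end{equation}
Under normwise accuracy $\eta$, the relative errors of $\varrho_k$ and
$\varphi_k$ are at most $\eta$ and $\eta\psi_k$.

\begin{lemma}[\textit{Progress at Regular States}]\label{lem:prog}
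If $V_n\le1/8$, then state $n$ is regular. If state $2k$ is regular, then
for all $i<k$ and $n\le k$,
\begin{equation}\label{eq:prog}
\psi_i^2\le8\kappa\,\frac{f_i-f_{i+1}}{f_i},\qquad
f_k\le\frac{f_{k-n}}{1+n^2/(51\kappa)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:id}.\end{IEEEproof}

\subsection{Sufficient Precision}
Fix $\varepsilon\in(0,1/2]$, and put
$\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $m=\lceil8\sqrt\kappa\rceil$.
We say that \textit{Algorithm}~\ref{alg} \emph{succeeds} if it produces an
iterate with $f_k\le\varepsilon f_0$ and $k\le m\ell$.

\begin{theorem}[\textit{Sufficient Precision}]\label{thm:up}
\textit{Algorithm}~\ref{alg} succeeds for all errors of normwise accuracy
\begin{equation}
\eta\le\frac{1}{150\,\kappa^{3/4}\ell}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

\begin{remark}[\textit{Origin of the Exponent}]
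By \eqref{eq:D1}, the errors accumulate in $\tau$ without damping. By
\eqref{eq:Sf}, $f_k$ increases while $\tau$ is negative. By
\eqref{eq:prog}, an iteration with relative progress $\kappa^{-1/2}$ has
$\psi_k=\mathcal O(\kappa^{1/4})$. Summing errors of size
$\eta\kappa^{1/4}$ over $\sqrt\kappa\,\ell$ iterations gives
$\eta\kappa^{3/4}\ell$.
\end{remark}

\subsection{Necessary Precision}
We next show that this accumulation takes place on a standard channel model
with a fixed rounding rule.

\begin{definition}[\textit{Truncated Arithmetic}]
Each of the $2N$ real products in $\varphi_k$ is rounded toward $-\infty$
to a binary floating-point number with an $s$-bit significand and unbounded
exponent. Their sum and $\varrho_k$ are exact. We put $u=2^{1-s}$, so the
normwise accuracy is $u$.
\end{definition}

Let $\bH$ have i.i.d.\ $\mathcal{CN}(0,1/M)$ entries, where
$M=\lfloor N/\beta\rfloor$, $\beta\in(0,1]$ is fixed, and $N\to\infty$. We
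consider two cases.
\begin{itemize}
\item[(D)] Detection: $\sigma^2>0$ and $\bb=\bH^{\mathsf H}\by$.
\item[(W)] White right-hand side, as in zero-forcing precoding: $\sigma=0$,
$\beta<1$, and $\bb\sim\mathcal{CN}(0,\bI_N)$ is independent of $\bH$.
\end{itemize}
In both cases $\kappa\to\ki=\lambda_+/\lambda_-$, where
$\lambda_\pm=(1\pm\sqrt\beta)^2+\sigma^2$ \cite{BS}.

\begin{theorem}[\textit{Error Floor on Rayleigh Channels}]\label{thm:low}
Fix $\beta,\sigma^2,u$ with $\ki\ge2$ and $u\le1/(4\sqrt{\ki})$. Put
$\Lambda=1/(u\ki^{3/4})$ and
\begin{equation}
\Upsilon=\begin{cases}\Lambda+\ln\ki&\text{in case (D)},\\
\Lambda+\Lambda^{2/3}&\text{in case (W)}.\end{cases}
\end{equation}
With probability tending to one, \textit{Algorithm}~\ref{alg} in truncated
arithmetic satisfies
\begin{equation}\label{eq:floor}
\inf_k f_k/f_0\ge e^{-C\Upsilon}.
\end{equation}
On the same event, $f_k$ increases strictly from an iteration
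$T\le C\sqrt{\ki}\,\Upsilon$ onward, and $f_k\to\infty$ unless a breakdown
occurs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:low}.\end{IEEEproof}

Let $\eta^\star(\kappa,\varepsilon)$ be the supremum of the $\eta$ with the
following property: for every system of any dimension with condition number
at most $\kappa$, and for all errors of normwise accuracy $\eta$, some
iterate satisfies $f_k\le\varepsilon f_0$.

\begin{corollary}[\textit{Precision Law}]\label{cor:law}
For all $\kappa\ge4$ and $0<\varepsilon\le1/2$,
\begin{equation}
\frac{c}{\kappa^{3/4}\ln(1/\varepsilon)}\le\eta^\star(\kappa,\varepsilon)
\le\frac{C}{\kappa^{3/4}\ln(1/\varepsilon)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The lower bound is \textit{Theorem}~\ref{thm:up}. For the upper bound, take
case (W) with $\ki=\kappa/2$. Let $u$ be the power of two with
$C'\le u\kappa^{3/4}\ln(1/\varepsilon)<2C'$. For large $C'$, we have
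$C\Upsilon<\ln(1/\varepsilon)$. If $u\le1/(4\sqrt{\ki})$, then
\eqref{eq:floor} gives $\eta^\star\le u$. Otherwise
$\kappa^{1/4}\ln(1/\varepsilon)\le8C'$, so $\kappa$ and
$\ln(1/\varepsilon)$ are bounded. It then suffices that $\eta^\star\le1$,
which holds because $\eta=1$ permits $\varphi_0=0$.
\end{IEEEproof}

The law also governs the mean squared error (MSE) of the detected symbols.
We use the SNR parameters $\gamma=\lmax/\sigma^2\ge\kappa$ and
$\gamma_\infty=\lambda_+/\sigma^2$.

\begin{corollary}[\textit{Precision for LMMSE Performance}]\label{cor:mse}
Let the rounding errors and the stopping rule be functions of $(\bH,\by)$.

(a) Fix any $\bH$ and $\omega\in(0,1/2]$. Suppose that the normwise
accuracy is at most $c/(\kappa^{3/4}\ln(\gamma/\omega))$, and stop when
$\varrho_k\le\omega\varrho_0/(2\gamma^3)$. This takes
$\mathcal O(\sqrt\kappa\ln(\gamma/\omega))$ iterations, and the MSE is at
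most $1+\omega$ times that of LMMSE detection.

(b) In case (D) of \textit{Theorem}~\ref{thm:low}, the MSE per symbol of
every stopping rule asymptotically exceeds that of LMMSE detection by at
least $e^{-C\Upsilon}$. If $\gamma_\infty\ge\ki^{C'}$, staying within a
factor two of the LMMSE value therefore requires
$u\le C/(\ki^{3/4}\ln\gamma_\infty)$.
\end{corollary}
\begin{IEEEproof}
Since $\hat\bx=\mathbb E[\bx\,|\,\bH,\by]$, the excess MSE is
$\mathbb E\|\bx_k-\hat\bx\|^2$. Given $\bH$, the LMMSE value is
$\sigma^2\mathrm{tr}\,\bA^{-1}\in[N/\gamma,N\kappa/\gamma]$.

For (a), apply \textit{Theorem}~\ref{thm:up} with
$\varepsilon=\omega/(4\gamma^4)$. The test is met because
$\varrho_k/\varrho_0\le2\kappa f_k/f_0$. When it is met,
$\|\br_k\|^2\le\omega\|\bb\|^2/\gamma^3$, so
$\|\bx_k-\hat\bx\|^2\le\omega\|\hat\bx\|^2/\gamma$. Now use
$\mathbb E\|\hat\bx\|^2\le N$.

For (b), combine \eqref{eq:floor} with $\|\bx_k-\hat\bx\|^2\ge f_k/\lmax$.
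Here $f_0/N\to1$ by \eqref{eq:mom} below, and $\ki\ge2$ implies
$\lambda_+\le8$. The last claim follows from
$e^{-C\Upsilon}\le\ki/\gamma_\infty$.
\end{IEEEproof}

\begin{remark}[\textit{Impact on Attainable Accuracy}]
The residual gap bound of \cite{Fang} is not contradicted, but
inner-product precision can limit attainable accuracy through convergence.
In the setting of \textit{Theorem}~\ref{thm:low} with
$\Lambda\ge C\ln\ki$, \textit{Theorems}~\ref{thm:up} and~\ref{thm:low}
together give
\begin{equation}
\inf_k f_k/f_0=\exp\{-\Theta(1/(u\ki^{3/4}))\}.
\end{equation}
The floor is exponentially small in $1/u$, so it can be invisible in
simulations with moderate $\kappa$. In case (W) with $u\ki^{3/4}$ above a
constant, however, CG never halves $f_0$.
\end{remark}

\section{Reducing the Required Precision}\label{sec:less}
In this section, we relax the requirement first by changing the arithmetic
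and then by changing the detector.

\subsection{Unbiased and Relatively Accurate Inner Products}
\begin{theorem}[\textit{Other Error Models}]\label{thm:other}
(a) \textit{Algorithm}~\ref{alg} succeeds for all errors of relative
accuracy $\eta\le1/(150\sqrt\kappa\,\ell)$.

(b) For unbiased errors, it succeeds with probability at least
$1-6e^{-c/B}$. Here $B=14\eta^2\kappa\ell$ for normwise accuracy $\eta$,
and $B=18\eta^2\sqrt\kappa\,\ell$ for relative accuracy $\eta$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

\begin{proposition}[\textit{Sharpness}]\label{prop}
(a) Consider case (W) with $\ki\ge2$, and let $0<\eta\le1/2$. The following
holds with probability tending to one over $(\bH,\bb)$. Some errors of
relative accuracy $\eta$ force
$\inf_kf_k/f_0\ge e^{-12/(\eta\sqrt{\ki})}$. Some unbiased errors of that
accuracy force $\inf_kf_k/f_0\ge e^{-12/(\eta^2\sqrt{\ki})}$ with
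probability at least $1/2$.

(b) For every $\kappa\ge4$, there are a $2\times2$ system with condition
number $\kappa$ and unbiased errors of normwise accuracy $\kappa^{-1/2}$
such that $\inf_kf_k=f_0$ with probability at least $1/2$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:rest}.\end{IEEEproof}

\subsection{Restarted CG Detection}
The accumulated error can be bounded at run time with two additional
low-precision inner products. In iteration $k$, compute
\begin{equation}
\hat\psi_k=\sqrt{\fl\ip{\bp_k}{\bp_k}\,\fl\ip{\bA\bp_k}{\bA\bp_k}}\,/\varphi_k
\end{equation}
and add $\eta\hat\psi_k$ to a counter that starts at zero. When the counter
reaches $1/25$, set $\bp_{k+1}=\br_{k+1}$ and reset the counter. The rule
uses $\eta$, but it needs neither $\kappa$ nor an extra matrix-vector
product.

\begin{theorem}[\textit{Convergence with Restarts}]\label{thm:restart}
For all errors of normwise accuracy $\eta\le1/(100\sqrt\kappa)$, the
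restarted detector has no breakdown, and every iterate satisfies
\begin{equation}
f_k\le2f_0\exp\Big(-\frac{ck}{\sqrt\kappa+\eta^{2/3}\kappa}\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rest}.\end{IEEEproof}

If also $\eta\le\kappa^{-3/4}$, the $\sqrt\kappa$ rate thus holds for every
target, at a precision independent of $\varepsilon$.

\begin{remark}[\textit{Block Jacobi Preconditioning}]
Let $\mathbf M$ be the inverse of the block diagonal part of $\bA$, applied
exactly, and let $\kappa_{\rm B}$ be the largest condition number of a
block. Standard preconditioned CG, with
$\varrho_k=\fl\ip{\br_k}{\mathbf M\br_k}$, is equivalent to
\textit{Algorithm}~\ref{alg} for
$\bar\bA=\mathbf M^{1/2}\bA\mathbf M^{1/2}$. Suppose that the errors are at
most $\eta\sum_i|v_i||w_i|$. Applying the Cauchy--Schwarz inequality block
by block shows that the transformed iteration has normwise accuracy
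$\eta\sqrt{\kappa_{\rm B}}$. Hence \textit{Theorem}~\ref{thm:up} applies
when $\eta\sqrt{\kappa_{\rm B}}\,\kappa(\bar\bA)^{3/4}\ell\le1/150$.
\end{remark}

\section{Discussion}\label{sec:disc}
\begin{table}[t]
\centering
\caption{Order of the Admissible Inner-Product Error}\label{tab}
\begin{tabular}{lcc}
\toprule
&Arbitrary errors&Unbiased errors\\
\midrule
Normwise accuracy&$\kappa^{-3/4}\ell^{-1}$&$\kappa^{-1/2}\ell^{-1/2}$\\
Relative accuracy&$\kappa^{-1/2}\ell^{-1}$&$\kappa^{-1/4}\ell^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the thresholds for $\kappa\ge4$, with a fixed
success probability in $(1/2,1)$ in the last column. Three entries are
sharp in both $\kappa$ and $\ell$. For unbiased normwise errors, we have
proved sharpness only in $\kappa$. With rounded products and an exact
accumulator, the first entry corresponds to
$\frac34\log_2\kappa+\log_2\ell+\mathcal O(1)$ significand bits.

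The results have three limitations. First, matrix-vector products and
updates are exact, so their precision must be chosen separately. Second,
\textit{Theorem}~\ref{thm:low} concerns directed rounding and $N\to\infty$.
Rounding to nearest is covered by \textit{Theorem}~\ref{thm:up}, but we do
not claim that it attains the worst case. Third, other step-length
formulas, such as the one with numerator $\ip{\br_k}{\bp_k}$ in
\cite[Algorithm~3]{Fang}, propagate errors differently and are not covered.

\section{Conclusions}\label{sec:con}
We have shown that, with all other operations exact, the worst-case
normwise inner-product error tolerated by standard CG has order
$1/(\kappa^{3/4}\ln(1/\varepsilon))$ for $\kappa\ge4$ and
$\varepsilon\le1/2$. Downward rounding on large Rayleigh channels attains
this worst case and produces a detection error floor. Unbiased rounding and
relatively accurate inner products lower the exponent, and a computable
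restart rule removes the floor when $\eta\le1/(100\sqrt\kappa)$.

\appendices
\section{Proof of \textit{Lemmas}~\ref{lem:id} and~\ref{lem:prog}}
\label{app:id}
\textit{Lemma}~\ref{lem:id}: At state $0$, we have $\tau_0=1$ and
$\Gamma_0=Q_0=G_0=P_0=0$. Half-step $2k$ adds $\theta_k$ to
$\ip{\bq}{\br}$, and half-step $2k+1$ subtracts $\nu_k$. Thus
$\tau_{j+1}-\tau_j=2\delta_j$, which is \eqref{eq:D1}.

The number $\bar\tau_j$ is the sum of the values of $\ip{\bq}{\br}$ at
states $j$ and $j+1$. For Hermitian $\mathbf B$,
\begin{equation*}
\ip{\bw}{\mathbf B\bw}-\ip{\bv}{\mathbf B\bv}=\ip{\bw-\bv}{\mathbf B(\bw+\bv)}.
\end{equation*}
Applying this to \eqref{eq:half} gives \eqref{eq:Sf} and
\begin{equation*}
Q_{j+1}-Q_j=((-1)^j+\delta_j)(\Gamma_j+\Gamma_{j+1}).
\end{equation*}
The increment of $(-1)^j\Gamma_j$ is $-(-1)^j(\Gamma_j+\Gamma_{j+1})$.
Adding the two increments and summing proves \eqref{eq:D2}.

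Half-steps $2k$ and $2k+1$ change $G$ by $\lmin f_k/\varrho_k$ and
$-\lmin h_kS_k$, respectively. By \eqref{eq:Sf}, both satisfy
$P_{j+1}-P_j=\bar\tau_j(G_{j+1}-G_j)$. Also,
\begin{equation*}
\tau_{j+1}G_{j+1}-\tau_jG_j=\bar\tau_j(G_{j+1}-G_j)+\delta_j(G_j+G_{j+1}).
\end{equation*}
Subtracting and summing proves \eqref{eq:D3}. Equation \eqref{eq:alpha}
follows from $\lmax Q_{2k+1}=(\nu_k/h_k)\theta_k\varrho_k$.

Let $X=\max_{j\le n}\sqrt{Q_j}$ and $Y=\max_{j\le n}\sqrt{P_j}$. Then
\eqref{eq:D1}--\eqref{eq:D3} give $X^2\le X+2V_nX$ and
$Y^2\le(1+2V_n)Y+2V_nY$. This proves \eqref{eq:QP}.

\textit{Lemma}~\ref{lem:prog}: If $V_n\le1/8$, then \eqref{eq:QP} gives
$|D_j^{(2)}|\le5/16$ and $|D_j^{(3)}|\le3/8$ for $j\le n$, so state $n$ is
regular.

At a regular state $j$, we have $\tau_j\in[3/4,5/4]$,
$Q_j\le\sqrt{Q_j}+1$ and $P_j\le\frac54\sqrt{P_j}+1$. Hence
\begin{equation}\label{eq:four}
Q_j\le4,\quad P_j\le4,\quad |\Gamma_j|\le2,\quad |G_j|\le2.
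\end{equation}
Let state $2k$ be regular and $i<k$. Since $|\delta_j|\le1/4$ for $j<2k$,
we have $\theta_i,\nu_i\ge3/4$. By \eqref{eq:Sf},
$\Delta_i:=f_i-f_{i+1}\ge3h_i/4>0$. Therefore
\begin{equation*}
\psi_i^2\le\frac{\lmax S_i}{\ip{\bq_i}{\bA\bq_i}}
=\frac{\kappa P_{2i+1}h_i}{\nu_if_i}\le\frac{64\kappa\Delta_i}{9f_i},
\end{equation*}
which gives the first bound in \eqref{eq:prog}. Next, \eqref{eq:alpha}
gives $1/\varrho_i=\alpha_i/h_i\ge27/(256\lmax\Delta_i)$. By \eqref{eq:Sf},
\begin{equation*}
4\ge P_{2k}=\lmin f_kS_{k-1}\ge\frac{81f_k}{1024\kappa}\sum_{i<k}\frac1{\Delta_i}.
\end{equation*}
For $n\ge1$, the last $n$ terms of the sum total at least
$n^2/(f_{k-n}-f_k)$ by the Cauchy--Schwarz inequality. Thus
$n^2f_k\le51\kappa(f_{k-n}-f_k)$, which is the second bound.

\section{Proof of \textit{Theorems}~\ref{thm:up} and~\ref{thm:other}}
\label{app:up}
By \eqref{eq:prog}, $f_k$ is at least halved in every $m$ iterations while
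the states are regular. It therefore suffices to maintain regularity until
iteration $K$, the first $k$ with $f_k\le\varepsilon f_0$ or $k=m\ell$.

Suppose that $k<K$, state $2k$ is regular, and the relative errors are at
most $1/2$. Then $\ip{\bq_k}{\br_k}=D^{(1)}_{2k}+\theta_k>0$. Hence
$\bp_k\ne\mathbf0$ and $\varphi_k>0$, so no breakdown occurs. Since
$(f_i-f_{i+1})/f_i\le\ln(f_i/f_{i+1})$ and $\psi_k^2\le\kappa$,
\begin{equation}\label{eq:psi}
\sum_{i\le k}\psi_i^2\le8\kappa\ln(1/\varepsilon)+\kappa\le7\kappa\ell .
\end{equation}

\textit{Arbitrary errors:} We have $k+1\le m\ell\le9\sqrt\kappa\,\ell$, so
\eqref{eq:psi} gives $\sum_{i\le k}\psi_i\le8\kappa^{3/4}\ell$. Under the
hypothesis of \textit{Theorem}~\ref{thm:up},
\begin{equation}\label{eq:V}
V_{2k+2}\le\frac{2\eta\sum_{i\le k}\psi_i}{1-\eta\sqrt\kappa}
\le\frac{16}{149}<\frac18 .
\end{equation}
Under that of \textit{Theorem}~\ref{thm:other}(a),
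$V_{2k+2}\le2m\ell\eta/(1-\eta)\le18/149<1/8$. In both cases state $2k+2$
is regular, and induction completes the proof.

\textit{Unbiased errors:} We prove the claim with $c=1/12800$. It is
trivial unless $B\le1/224$, which we assume. Let $\chi_{2k}$ and
$\chi_{2k+1}$ be the relative errors of $\varrho_k$ and $\varphi_k$. Then
$\delta_j=-(-1)^j\chi_j/(1+\chi_j)$, and $\chi_j$ has conditional mean
zero. Also $|\chi_j|\le b_j\le1/2$, where $b_{2k}=\eta$, and $b_{2k+1}$ is
$\eta\psi_k$ in the normwise model and $\eta$ in the relative model. The
bound $b_j$ is known at state $j$.

Let $n^*$ be the first state that is not regular, or $2K$ if that comes
earlier. By \eqref{eq:psi} or by $n^*\le2m\ell$, we have
$\sum_{j<n^*}b_j^2\le B$ on every path. From \eqref{eq:half},
\begin{equation*}
\Gamma_{j+1}-\Gamma_j=(1+(-1)^j\delta_j)g_j ,
\end{equation*}
where $\lmax g_j$ is $\ip{\br}{\bA\br}/\|\br\|^2$ for even $j$ and
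$-\|\bA\bq\|^2/\ip{\bq}{\bA\bq}$ for odd $j$. The same formula holds for
$G$, with $g_j/\lmin$ equal to $\ip{\br}{\bA^{-1}\br}/\|\br\|^2$ and
$-\|\bq\|^2/\ip{\bq}{\bA\bq}$. In all cases $|g_j|\le1$, and $g_j$ is known
at state $j$.

By \eqref{eq:four}, for $j<n^*$ the increment of each of
$D^{(1)},D^{(2)},D^{(3)}$ therefore equals $U_j\chi_j$ plus a remainder of
size at most $14b_j^2$. Here $|U_j|\le5$ is known at state $j$. The
remainders total at most $14B\le1/16$. By Hoeffding's lemma, for every real
$z$,
\begin{equation*}
\exp\sum_{j<\min(n,n^*)}\big(zU_j\chi_j-25z^2b_j^2/2\big)
\end{equation*}
is a supermartingale in $n$. The maximal inequality shows that
$|\sum U_j\chi_j|$ exceeds $1/16$ by time $n^*$ with probability at most
$2e^{-1/(12800B)}$. A union bound over the three sums shows that state
$n^*$ is regular with the claimed probability, and then $n^*=2K$.

\section{Proof of \textit{Theorem}~\ref{thm:low}}\label{app:low}
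The perturbed iteration need not stay close to exact CG. We therefore use a
polynomial identity that holds for all positive coefficients. Starting from
$R_0=1$ and $W_{-1}=0$, define
\begin{equation}\label{eq:poly}
W_k=W_{k-1}+\lambda R_k/\varrho_k,\qquad R_{k+1}=R_k-h_kW_k .
\end{equation}
Then $\br_k=R_k(\bA)\bb$, $\bA\bq_k=W_k(\bA)\bb$ and $R_k(0)=1$. The next
lemma is a version of Carmona's formula for orthogonal polynomials; see
\cite{Simon}. We include a proof for this normalization.

\begin{lemma}[\textit{Carmona's Formula}]\label{lem:car}
If all $\varrho_i,h_i$ are positive, then for every $y>0$,
\begin{equation*}
\int_{\mathbb R}\frac{y\,d\lambda}{W_k(\lambda)^2+y^2R_k(\lambda)^2}=\pi\varrho_0 .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $(\tilde R,\tilde W)$ solve \eqref{eq:poly} with $\tilde R_0=0$ and
$\tilde W_{-1}=1$. Each update has determinant one, so
$R_k\tilde W_k-\tilde R_kW_k=1$. Put
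$F=(\tilde W_k+\mathrm iy\tilde R_k)/(W_k+\mathrm iyR_k)$. On $\mathbb R$,
this function has no pole, and the integrand is $-\Im F$. For
$\Im\lambda>0$, \eqref{eq:poly} gives
$\Im(W_k\overline{R_k})=\Im\lambda\sum_{i\le k}|R_i|^2/\varrho_i>0$, so
$W_k\ne-\mathrm iyR_k$. Comparing leading coefficients gives
$F=\varrho_0/\lambda+\mathcal O(|\lambda|^{-2})$ at infinity. Integration
around a large upper half-disc proves the claim.
\end{IEEEproof}

Fix an integer $d$, to be chosen in terms of $u$ and $\ki$ only. Steps 1
and 2 give properties of $(\bH,\bb)$ that hold with probability tending to
one. The rest of the proof is deterministic, and its constants do not
depend on $d$.

\textit{Step 1 (spectral facts):} Let $\mu$ be the semicircle probability
law on $[\lambda_-,\lambda_+]$. By the Marchenko--Pastur and Bai--Yin
theorems \cite{BS}, the spectral distribution of $\bA$ tends to
$d\mu/(\lambda-\sigma^2)$, and its extreme eigenvalues tend to
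$\lambda_\pm$. We may assume that the spectrum lies in
$[\lambda_-/2,2\lambda_+]$.

Given $\bH$, the vector $\bb$ is centered Gaussian with covariance
$\bA(\bA-\sigma^2\bI)$ in case (D) and $\bI$ in case (W). Each
$\ip{\bb}{\bA^j\bb}/N$ has conditional variance $\mathcal O(1/N)$, and the
limiting moment matrices are positive definite. Hence, uniformly over real
polynomials $R$ of degree at most $d$ and $i\in\{0,1\}$,
\begin{equation}\label{eq:mom}
\frac{\ip{R(\bA)\bb}{\bA^{-i}R(\bA)\bb}}{N}
=(1+o(1))\!\int\! R^2\lambda^{\pm1-i}d\mu,
\end{equation}
with the plus sign in case (D) and the minus sign in case (W).

Let $I$ be the middle half of $[\lambda_-,\lambda_+]$. Then
$|I|\ge\lambda_+/4$, and $\mu$ has density at least $1/(2|I|)$ on $I$.
After normalization, $\lambda^{\pm1}d\mu$ has density at least $1/(8|I|)$
there. Since $\varrho_0=\|\bb\|^2$, \eqref{eq:mom} gives
$\varrho_0\int_IR^2d\lambda\le16|I|\,\|R(\bA)\bb\|^2$. For $k<d$,
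\textit{Lemma}~\ref{lem:car} and the Cauchy--Schwarz inequality now yield
\begin{align*}
|I|^2&\le\frac{\pi\varrho_0}{y}\int_I(W_k^2+y^2R_k^2)\,d\lambda\\
&\le16\pi|I|\big(\|\bA\bq_k\|^2/y+y\|\br_k\|^2\big).
\end{align*}
Minimizing over $y$, we obtain
\begin{equation}\label{eq:unc}
\|\bA\bq_k\|\|\br_k\|\ge\lambda_+/(128\pi),\qquad k<d.
\end{equation}

We also need limits on the progress of any Krylov iteration. Put
$\vartheta=\ln\frac{\sqrt{\ki}+1}{\sqrt{\ki}-1}$, so that
$2\vartheta\le5/\sqrt{\ki}$. The orthonormal polynomials of $\mu$ are
shifted Chebyshev polynomials of the second kind. At zero, the $j$th has
modulus $\sinh((j+1)\vartheta)/\sinh\vartheta\le(j+1)e^{j\vartheta}$.
Expand $R_k$ in this basis and use $R_k(0)=1$. In case (D), \eqref{eq:mom}
gives
\begin{equation}\label{eq:kD}
f_k\ge\tfrac12(n+1)^{-3}e^{-5n/\sqrt{\ki}}f_0,\qquad k\le n\le d.
\end{equation}
In case (W), $\beta=e^{-2\vartheta}$. Deift and Trogdon
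\cite[Theorem~3.2 and Corollary~3.2.1]{DT} proved that exact CG satisfies,
for each fixed $k$,
\begin{equation}\label{eq:DT}
f_k^{\rm CG}/\varrho_0\to\beta^k/(1-\beta),\qquad
\|\br_k^{\rm CG}\|^2/\varrho_0\to\beta^k .
\end{equation}
Exact CG minimizes $f_k$ over the Krylov space, so in case (W)
\begin{equation}\label{eq:kW}
f_k\ge f_n^{\rm CG}\ge e^{-6n/\sqrt{\ki}}f_0,\qquad k\le n\le d.
\end{equation}

\textit{Step 2 (bias of truncation):} We claim that truncation satisfies
\begin{equation}\label{eq:bias}
\ip{\bv}{\bw}-\fl\ip{\bv}{\bw}\ge u\|\bv\|\|\bw\|/100
\end{equation}
for all $\bv,\bw\in\mathrm{span}\{\bb,\dots,\bA^d\bb\}$. By unitary
invariance, this space is distributed as the range of an $N\times(d+1)$
matrix $\mathbf Z$ with i.i.d.\ $\mathcal{CN}(0,1)$ entries. Write
$\bv=\mathbf Z\bg$ and $\bw=\mathbf Z\bg'$. Rounding commutes with scaling
by powers of two, so we may take $\|\bg\|,\|\bg'\|\in[1,2]$.

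Let $L(z)\in[0,u|z|]$ be the amount lost when $z$ is rounded down. Let $E$
be exponential with mean one, let $a\ne0$, and choose a power of two
$z_0\in(|a|/2,|a|]$. On $[z_0,2z_0]$, the density of $|a|E$ is at least
$e^{-2}/|a|$, and both $L(z)$ and $L(-z)$ have average $uz_0/2$. Hence
$\mathbb EL(aE)\ge u|a|/(8e^2)$.

In polar coordinates, each real product in $\ip{\bv}{\bw}$ is distributed
as $\frac12\|\bg\|\|\bg'\|(\rho+\cos\Phi)E$. Here $\rho$ is the correlation
of its two Gaussian factors, and $\Phi$ is a uniform angle independent of
$E$. By symmetry and convexity, $\mathbb E|\rho+\cos\Phi|\ge2/\pi$. Each
row of $\mathbf Z$ contributes two products, so its expected loss is at
least $u\|\bg\|\|\bg'\|/(4\pi e^2)$.

The loss of a row has an integrable bound independent of $(\bg,\bg')$. At
each point of the compact parameter set, it is almost surely continuous in
$(\bg,\bg')$. Under these conditions, sample means converge to their
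expectations uniformly in probability \cite[Lemma~2.4]{NM}. Since
$\mathbf Z^{\mathsf H}\mathbf Z/N\to\bI$ and $4\pi e^2<100$,
\eqref{eq:bias} follows.

\textit{Step 3 (drift):} Put $\xi_k=\nu_k-1$ and $t_k=\tau_{2k}$. Rounding
is downward and $u\psi_k\le1/2$, so $0\le\xi_k\le1$ whenever
$\bp_k\ne\mathbf0$. By \eqref{eq:unc}, no breakdown occurs for $k<d$. Since
$\theta_k=1$, \textit{Lemma}~\ref{lem:id} gives $t_0=1$ and
\begin{equation}\label{eq:t}
\begin{gathered}
t_{k+1}=t_k-2\xi_k,\qquad S_k-S_{k-1}=t_k/\varrho_k,\\
f_k-f_{k+1}=h_k(t_k+t_{k+1})/2 .
\end{gathered}
\end{equation}
Moreover $1+2V_{2k+1}=2-t_k$, so
\begin{equation}\label{eq:al}
\alpha_k\ge1/(2\lambda_+(2-t_k)^2).
\end{equation}
For $k<d$ with $t_k\ge0$, combining \eqref{eq:bias}, \eqref{eq:unc} and
\eqref{eq:al} gives
\begin{equation}\label{eq:xi}
\xi_k\ge\frac{u}{100}\,h_k\|\bq_k\|\|\bA\bq_k\|\ge cu\sqrt{S_k\varrho_k}>0 .
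\end{equation}

Suppose that $1\le n<d$ and $t_{n+1}\ge0$. For $1\le k\le n$, we have
$t_k>0$ and $s_k:=\ln(S_k/S_{k-1})\ge t_k/(S_k\varrho_k)$. By
\eqref{eq:xi},
\begin{equation*}
\sqrt{t_k}-\sqrt{t_{k+1}}\ge\xi_k/\sqrt{t_k}\ge cu/\sqrt{s_k}.
\end{equation*}
Sum over $n'<k\le n$, where $0\le n'<n$, and use the convexity of
$s^{-1/2}$. This yields
\begin{equation}\label{eq:key}
u^2(n-n')^3\le Ct_{n'+1}\ln(S_n/S_{n'}).
\end{equation}

\textit{Step 4 (time until the sign changes):} We continue to assume
$t_{n+1}\ge0$. By \eqref{eq:t}, $S_n\le J:=\sum_{k\le n}1/\varrho_k$.

In case (D), use $S_0=1/\varrho_0$,
$\varrho_0/\varrho_k\le4\ki f_0/f_k$ and \eqref{eq:kD}. These give
$S_n/S_0\le8\ki(n+1)^4e^{5x}$, where $x=n/\sqrt{\ki}$. Since
$u^2n^3=x^3/\Lambda^2$ and $\ln(n+1)\le\ln\ki+x$, \eqref{eq:key} with
$n'=0$ gives $x^3\le C\Lambda^2(\ln\ki+x)$. Thus $x\le C\Upsilon$.

In case (W), take $n=2n'$ and write $t=t_{n'+1}\in(0,1]$. The vector
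$\bq_n/J$ is a convex combination of $\br_0,\dots,\br_n$. It is therefore
an affine combination of the orthogonal vectors
$\br_0^{\rm CG},\dots,\br_n^{\rm CG}$. Consequently
\begin{equation*}
S_n\le\frac{J^2}{S_n}\le\sum_{k\le n}\|\br_k^{\rm CG}\|^{-2}
\le\frac{2(n+1)e^{5x}}{\varrho_0}.
\end{equation*}
For $k\le n'$, \eqref{eq:al} and $\lambda_+\le4$ give
$h_k\ge\varrho_k/32$. By \eqref{eq:t} and \eqref{eq:DT},
\begin{equation*}
\frac t{32}\sum_{k\le n'}\varrho_k\le f_0-f_{n'+1}^{\rm CG}\le2\varrho_0(n'+1).
\end{equation*}
The Cauchy--Schwarz inequality then gives
$S_{n'}\ge t\sum_{k\le n'}1/\varrho_k\ge t^2(n'+1)/(64\varrho_0)$. Now
\eqref{eq:key} yields
\begin{equation*}
x^3\le C\Lambda^2t\big(\ln(256/t^2)+5x\big)\le C\Lambda^2(1+x),
\end{equation*}
and again $x\le C\Upsilon$.

In both cases $\sqrt{\ki}\,\Upsilon\ge c$. Choose $n$ to be the least even
integer above the bound $C\sqrt{\ki}\,\Upsilon$ just obtained, and put
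$d=T=n+1$. Then $t_T<0$ and $T\le C'\sqrt{\ki}\,\Upsilon$.

\textit{Step 5 (floor and divergence):} For $k\le T$, \eqref{eq:kD} or
\eqref{eq:kW} gives $f_k\ge e^{-C\Upsilon}f_0$. For every completed
iteration $k\ge T$, we have $t_{k+1}\le t_k<0$. By \eqref{eq:t} and
\eqref{eq:al},
\begin{equation*}
f_{k+1}-f_k\ge\alpha_k\varrho_k|t_k|\ge\frac{|t_k|\,f_k}{4\ki(2+|t_k|)^2}>0 .
\end{equation*}
This proves \eqref{eq:floor}. Finally, $|t_T|\le|t_k|\le2k$, so the
relative increments have a divergent sum. Hence $f_k\to\infty$ if the
iteration never breaks down.

\section{Proof of \textit{Proposition}~\ref{prop} and
\textit{Theorem}~\ref{thm:restart}}\label{app:rest}
\textit{Proposition}~\ref{prop}: Let every $\varrho_k$ be exact, so that
\eqref{eq:t} holds. The bound \eqref{eq:kW} is valid for arbitrary errors.

For (a), first take $\varphi_k=(1-\eta)\ip{\bp_k}{\bA\bp_k}$. Then
$\xi_k\ge\eta$, so $t_k<0$ for $k\ge T=\lceil1/\eta\rceil$. Next take
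$\varphi_k=(1\pm\eta)\ip{\bp_k}{\bA\bp_k}$ with independent fair signs for
$k<T=\lceil\eta^{-2}\rceil$, and exact values afterward. Then
$\xi_k=(\eta^2\mp\eta)/(1-\eta^2)$. With probability at least $1/2$, the
minus signs are at least as many as the plus signs, so
$\sum_{k<T}\xi_k\ge1$ and $t_k<0$ for $k\ge T$. In both constructions $f_k$
increases after iteration $T$, and \eqref{eq:kW} with $n=T$ gives the
claim.

For (b), take $\bA=\mathrm{diag}(1,\kappa)$ and
$\bb=(\sqrt\kappa,1)^{\mathsf T}$. Then
$\psi_0=(\kappa+1)/(2\sqrt\kappa)$, so
$\varphi_0=(1\pm\frac12)\ip{\bb}{\bA\bb}$ with a fair sign is admissible.
Make all later inner products exact. The minus sign gives $\xi_0=1$ and
$t_k=-1$ for $k\ge1$. By \eqref{eq:t}, $f_k\ge f_0$ for all $k$.

\textit{Theorem}~\ref{thm:restart}: Each cycle between restarts is
\textit{Algorithm}~\ref{alg} applied to the current residual. Since
$\eta\psi_k\le0.01$, we have $0.98\le\hat\psi_k/\psi_k\le1.03$. Within a
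cycle, $\eta\sum\psi_k\le0.04/0.98+0.01<0.051$. The first inequality in
\eqref{eq:V} then gives $V<1/8$. By induction, as in
Appendix~\ref{app:up}, all states are regular and no breakdown occurs.

Consider a completed cycle of length $n$ that reduces $f$ by the factor
$e^{-g}$. If $n\ge m$, then \eqref{eq:prog} gives
$g\ge\lfloor n/m\rfloor\ln2\ge cn/\sqrt\kappa$. If $n<m$, it gives
$g\ge cn^2/\kappa$. In addition, the restart test and \eqref{eq:prog} imply
\begin{equation*}
1/26\le\eta\sum\psi_k\le\eta\sqrt{8\kappa ng},
\end{equation*}
so $g\ge c/(\eta^2\kappa n)$. For $n<m$, multiplying these bounds yields
\begin{equation*}
g^3\ge c\,(n^2/\kappa)^2/(\eta^2\kappa n)=cn^3/(\eta^2\kappa^3).
\end{equation*}
Thus every completed cycle has $g\ge cn/(\sqrt\kappa+\eta^{2/3}\kappa)$. An
unfinished cycle of length $n$ multiplies $f$ by at most
$2\cdot2^{-n/m}$. Multiplying over the cycles proves the theorem.

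\begin{thebibliography}{99}
\bibitem{HS} M. R. Hestenes and E. Stiefel, ``Methods of conjugate
gradients for solving linear systems,'' \emph{J. Res. Nat. Bur. Standards},
vol. 49, pp. 409--436, 1952.
\bibitem{Yin} B. Yin, M. Wu, J. R. Cavallaro, and C. Studer, ``Conjugate
gradient-based soft-output detection and precoding in massive MIMO
systems,'' in \emph{Proc. IEEE GLOBECOM}, 2014.
\bibitem{Gr89} A. Greenbaum, ``Behavior of slightly perturbed Lanczos and
conjugate-gradient recurrences,'' \emph{Linear Algebra Appl.}, vol. 113,
pp. 7--63, 1989.
\bibitem{MMS} C. Musco, C. Musco, and A. Sidford, ``Stability of the
Lanczos method for matrix function approximation,'' in \emph{Proc. ACM-SIAM
SODA}, 2018.
\bibitem{BCM} T. Bake, E. Carson, and Y. Ma, ``Forward and backward error
bounds for a mixed precision preconditioned conjugate gradient algorithm,''
arXiv:2510.11379, 2025.
\bibitem{Sinha} M. Sinha, ``Finite-precision symmetric Krylov methods:
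Exact rounding examples, block Paige identities, and a variable-block
Lanczos model,'' arXiv:2609.08066, 2026.
\bibitem{GrCG} S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint,
``Minimizing convex quadratic with variable precision conjugate
gradients,'' arXiv:1807.07476, 2018.
\bibitem{GrGM} S. Gratton, E. Simon, D. Titley-Peloquin, and Ph. L. Toint,
``Exploiting variable precision in GMRES,'' arXiv:1907.10550, 2019.
\bibitem{Fang} Y. Fang, L. Chen, C. You, D. Wen, and P. Zhu,
``Finite-precision conjugate gradient method for massive MIMO detection,''
arXiv:2504.09820, 2025.
\bibitem{Gr97} A. Greenbaum, ``Estimating the attainable accuracy of
recursively computed residual methods,'' \emph{SIAM J. Matrix Anal. Appl.},
vol. 18, pp. 535--551, 1997.
\bibitem{Survey} E. Agullo \emph{et al.}, ``Mixed-precision computing for
scientific discovery: Formats, co-design, and responsible approximation,''
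arXiv:2609.37137, 2026.
\bibitem{Higham} N. J. Higham, \emph{Accuracy and Stability of Numerical
Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{CHM} M. P. Connolly, N. J. Higham, and T. Mary, ``Stochastic
rounding and its probabilistic backward error analysis,'' \emph{SIAM J.
Sci. Comput.}, vol. 43, pp. A566--A585, 2021.
\bibitem{AlB} M. Al-Baali, ``Descent property and global convergence of the
Fletcher--Reeves method with inexact line search,'' \emph{IMA J. Numer.
Anal.}, vol. 5, pp. 121--124, 1985.
\bibitem{ST} Z. Strako\v{s} and P. Tich\'y, ``On error estimation in the
conjugate gradient method and why it works in finite precision
computations,'' \emph{Electron. Trans. Numer. Anal.}, vol. 13, pp. 56--80,
2002.
\bibitem{KV} S. Karimi and S. A. Vavasis, ``A unified convergence bound for
conjugate gradient and accelerated gradient,'' arXiv:1605.00320, 2016.
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large
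Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{Simon} B. Simon, ``Orthogonal polynomials with exponentially
decaying recursion coefficients,'' in \emph{Probability and Mathematical
Physics}, CRM Proc. Lecture Notes, vol. 42. AMS, 2007, pp. 453--463.
\bibitem{DT} P. Deift and T. Trogdon, ``The conjugate gradient algorithm on
well-conditioned Wishart matrices is almost deterministic,''
arXiv:1901.09007, 2019.
\bibitem{NM} W. K. Newey and D. McFadden, ``Large sample estimation and
hypothesis testing,'' in \emph{Handbook of Econometrics}, vol. 4. Elsevier,
1994, pp. 2111--2245.
\end{thebibliography}
\end{document}
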